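\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE FINITE SIZE CORRECTIONS ON THE\\
SPIN-GLASS--FERROMAGNET BOUNDARY OF DERRIDA'S MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}
\medskip
The free energy and the magnetization of the random energy model are expanded,
with error bounds, on the line separating the ferromagnet from the spin glass.
The proof rests on one inequality for a single level and on the mean of the
largest of independent exponential variables.

The magnetization tends to $1/2$ from above. This corrects a sign in the
formula of Hakobyan, Sahakyan and Daj. A term missing from that formula is
also supplied.

\section*{1. Introduction.}

Derrida's random energy model (REM) [1], with one ferromagnetic level,
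describes the decoding of a random code [2]. On the boundary between its
ferromagnetic and spin-glass phases the code works exactly at capacity.

In [3] Hakobyan, Sahakyan and Daj calculated the finite size corrections on
this boundary. In the notation of Section 2, their main formula reads
\begin{equation}\label{old}
m\simeq\frac12+\frac{1}{\sqrt{\pi N}}\left(\frac CB-\frac{\ln N}{2B_c}\right).
\end{equation}
As printed it is false: the logarithm has the wrong sign, and a term of order
$N^{-1/2}$ is missing. We prove the corrected formula, and its companion for
the free energy, at every temperature below the freezing point, including zero.

In [3] Derrida's integral for $\av{\ln Z}$ is evaluated by matching
approximations from several ranges, without control of the remainder. In [4,5]
Saakian took this method further. The free energy in [4] includes a
gamma-function constant, though not the one found below. For the REM without
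a ferromagnetic level, the low temperature expansion is due to Derrida [1]
(see also [6]), and the limit law of $Z$ was proved with Poisson processes
in [7]. At zero temperature the problem is that of orthogonal signals in
Gaussian noise, for which the logarithmic term is known [8].

The proof below needs no matching of ranges, no series and no limit law, and
it assumes no result of these papers. Its tools are classical. The first is
the Gumbel-max trick (see [9], and [10] for a related use in random energy
models), which is a probabilistic form of Derrida's integral. The second is
to write the density of levels as an exponential times a wide Gaussian, as
in [6]. The third is to convert a maximum into a maximum of exponential
variables, as in [11]; a similar change of variable yields Euler's constant
for random spherical codes in [12]. The saving comes from an inequality,
(\ref{key}), that holds on the whole real line, so that the random maximum can
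simply be substituted into it.

\section*{2. Corrections to the free energy.}

Let $M=2^N$, and let $E_1,\dots,E_M$ be independent Gaussian levels of variance
$N/2$. The ferromagnetic level $E_1$ has mean $-J_0N$, and the others have
mean zero. This is the model in which the calculations of [3] are made; we
claim nothing about the $p$-spin Hamiltonian at finite $p$. At inverse
temperature $B$ put
\[
Z=\sum_{\alpha=1}^M e^{-BE_\alpha},\qquad w_\alpha=e^{-BE_\alpha}/Z .
\]
For $B=\infty$, read $B^{-1}\ln Z$ as $-\min_\alpha E_\alpha$, and $w_\alpha$
as the indicator that $\alpha$ is the ground state. The phase boundary is
\begin{equation}
J_0=\sqrt{\ln2},\qquad B>B_c=2\sqrt{\ln 2}.
\end{equation}
Fix any $B_0>B_c$. All estimates are for $N\to\infty$, uniformly in
$B_0\le B\le\infty$. Brackets denote the average over all random variables,
$x_+=\max(x,0)$, and $C=-\Gamma'(1)$ is Euler's constant. We also write
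\begin{equation}\label{defs}
p(x)=\frac{e^{-x^2/N}}{\sqrt{\pi N}},\qquad
a=\frac1{B_c}\ln\frac{B_c\sqrt{\pi N}}{\Gamma(1-B_c/B)},\qquad
\Delta=a+\frac CB-\frac C{B_c}.
\end{equation}

\medskip\noindent{\em Reduction to a maximum.}
Take standard exponential variables $\tau_\alpha$, independent of each other
and of the levels, and set
\[
X_\alpha=-E_\alpha-J_0N,\qquad g_\alpha=-B^{-1}\ln\tau_\alpha,\qquad
Y_\alpha=X_\alpha+g_\alpha,
\]
\[
R=\max_{\alpha\ge2}Y_\alpha,\qquad D=R-g_1 .
\]
Then $X_1$ has density $p$ and is independent of $D$, and $R-Y_1=D-X_1$.

Given the levels, the variables $e^{-BY_\alpha}$ are independent exponentials
with rates $e^{BX_\alpha}$. Their minimum is therefore attained at $\alpha=1$
with probability $w_1$, and it is exponential with rate $Ze^{-BJ_0N}$. The
logarithm of an exponential variable of rate $r$ has mean $-\ln r-C$. Hence
\[
\av{\max(Y_1,R)}=\av{B^{-1}\ln Z}-J_0N+C/B,\qquad \av{Y_1}=C/B .
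\]
Subtracting, we arrive at the second of the two exact identities
\begin{equation}\label{exact}
\av{w_1}=\Pr(X_1>D),\qquad \av{B^{-1}\ln Z}=J_0N+\av{(D-X_1)_+}.
\end{equation}
For $B=\infty$ we have $g_\alpha=0$, and both identities are immediate.

Now let $T(y)=\Pr(Y_2>y)$. In Appendix A we show by Jensen's inequality that,
for {\em all} real $y$,
\begin{equation}\label{key}
0\le-\ln\big(MT(y)\big)-B_c(y+a)\le\frac{2(y^2+K)}{N},
\end{equation}
where $K$ depends only on $B_0$.

\medskip\noindent{\em The size of $R$.}
For large $N$ we have $a\ge0$, so (\ref{key}) gives
$\Pr(R>y)\le MT(y)\le e^{-B_cy}$. Thus $\av{R_+^3}=O(1)$.

At $y=-\ln N$, (\ref{key}) gives $\ln(MT(y))=(B_c-\frac12)\ln N+O(1)$. Since
$B_c>3/2$, for large $N$
\[
\Pr(R\le-\ln N)=\big(1-T(-\ln N)\big)^{M-1}\le e^{-N}.
\]
On this event $Y_2\le R<0$. By the Cauchy--Schwarz inequality the event
contributes at most $\av{Y_2^6}^{1/2}e^{-N/2}=O(N^3e^{-N/2})$ to $\av{|R|^3}$.
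Consequently
\begin{equation}\label{size}
\av{|R|^3}=O(\ln^3N),\qquad\mbox{and so}\qquad\av{R^2}=O(\ln^2N).
\end{equation}
The same bounds hold for $D$, because $\av{|g_1|^3}=O(1)$.

\medskip\noindent{\em The mean of $R$.}
The function $T$ is continuous and decreasing. So $T(Y_2),\dots,T(Y_M)$ are
independent and uniform on $(0,1)$, and $-\ln T(R)$ is the largest of $M-1$
independent standard exponential variables. Its mean is
\[
\int_0^\infty\!\big[1-(1-e^{-t})^{M-1}\big]dt
=\int_0^1\frac{1-v^{M-1}}{1-v}\,dv=\sum_{j=1}^{M-1}\frac1j
=\ln M+C+O(M^{-1}).
\]
Put $y=R$ in (\ref{key}) and average. By (\ref{size}) this gives
$C-B_c(\av R+a)=O(N^{-1}\ln^2N)$. Since $\av{g_1}=C/B$, it follows that
\begin{equation}\label{mean}
\av D=-\Delta+O\!\left(\frac{\ln^2N}{N}\right).
\end{equation}
(This is Derrida's expansion [1] for the levels $\alpha\ge2$, here with an
error bound.)

\medskip\noindent{\em Averaging over the ferromagnetic level.}
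The function $h(d)=\av{(d-X_1)_+}$ has $h(0)=\sqrt N/(2\sqrt\pi)$,
$h'(0)=1/2$ and $0\le h''=p\le1/\sqrt{\pi N}$. Hence, for all real $d$,
\[
\left|h(d)-\frac{\sqrt N}{2\sqrt\pi}-\frac d2\right|\le\frac{d^2}{2\sqrt{\pi N}} .
\]
Put $d=D$ and average. Together with (\ref{exact}), (\ref{size}) and
(\ref{mean}), this proves the first result.

\medskip\noindent{\bf Theorem 1.}
{\em Let $J_0=\sqrt{\ln2}$ and $B_0>B_c$. Uniformly in $B_0\le B\le\infty$,}
\begin{equation}\label{free}
\av{B^{-1}\ln Z}=J_0N+\frac{\sqrt N}{2\sqrt\pi}-\frac\Delta2
+O\!\left(\frac{\ln^2N}{\sqrt N}\right),
\end{equation}
{\em where, by} (\ref{defs}),
\begin{equation}\label{delta}
\Delta=\frac{\ln N}{2B_c}+\frac CB+\frac{k(B)}{B_c},\qquad
k(B)=\ln\frac{B_c\sqrt\pi}{\Gamma(1-B_c/B)}-C .
\end{equation}

After multiplication by $B$, (\ref{free}) contains the three corrections
found in [3], namely $B\sqrt N/(2\sqrt\pi)$, $-B\ln N/(4B_c)$ and $-C/2$.
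The constant $-Bk(B)/(2B_c)$ is absent there, and the bulk term $BJ_0N$ is
misprinted with a minus sign.

\section*{3. Corrections to the magnetization.}

As in [3], the magnetization is
\begin{equation}
m=\av{\frac{e^{-BE_1}-e^{-BE_2}}{Z}}=\av{w_1}-\av{w_2}.
\end{equation}
By symmetry among the levels $\alpha\ge2$, we have $0\le\av{w_2}\le1/(M-1)$.

Next, $\Pr(X_1>d)=\frac12-\int_0^dp(x)\,dx$ and $0\le1-e^{-x^2/N}\le x^2/N$.
Hence, for all real $d$,
\[
\left|\Pr(X_1>d)-\frac12+\frac d{\sqrt{\pi N}}\right|
\le\frac{|d|^3}{3N\sqrt{\pi N}} .
\]
Put $d=D$ and average. By (\ref{exact}) and (\ref{size}),
\[
\av{w_1}=\frac12-\frac{\av D}{\sqrt{\pi N}}
+O\!\left(\frac{\ln^3N}{N^{3/2}}\right),
\]
and (\ref{mean}) now gives the main result.

\medskip\noindent{\bf Theorem 2.}
{\em Let $J_0=\sqrt{\ln2}$ and $B_0>B_c$. Uniformly in $B_0\le B\le\infty$,}
\begin{equation}\label{main}
m=\frac12+\frac1{\sqrt{\pi N}}
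\left(\frac{\ln N}{2B_c}+\frac CB+\frac{k(B)}{B_c}\right)
+O\!\left(\frac{\ln^3N}{N^{3/2}}\right),
\end{equation}
{\em with $k(B)$ given by} (\ref{delta}).

\medskip
At zero temperature the term $C/B$ drops out, while
$k(\infty)=\ln(B_c\sqrt\pi)-C\approx0.505$ remains.

The sign of the logarithm has a simple meaning. The lowest spin-glass level
lies about $\ln N/(2B_c)$ above the mean of $E_1$, so the ferromagnetic level
wins slightly more than half of the time. The intermediate formulas of [3]
also give this sign, which is reversed only in the final formula (\ref{old}).
The term $k(B)$ is lost there when terms of order one are discarded in
locating the spin-glass levels.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove (\ref{key}). Since $e^{J_0^2N}=M$ and $2J_0=B_c$, the density
of $X_2$ is
\[
p(x+J_0N)=M^{-1}e^{-B_cx}p(x).
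\]
Write $g=g_2$ and $\mu=B_c/B<1$. Integrating this density over $x=y-g+s$,
$s>0$, gives
\begin{equation}\label{A1}
MT(y)=\frac{e^{-B_cy}}{\sqrt{\pi N}}
\av{\int_0^\infty e^{B_c(g-s)}\,e^{-(y+s-g)^2/N}\,ds}.
\end{equation}
We have $\av{e^{B_cg}}=\int_0^\infty t^{-\mu}e^{-t}dt=\Gamma(1-\mu)$. Therefore
\[
\av{\Phi}_*=\frac{B_c}{\Gamma(1-\mu)}
\av{\int_0^\infty e^{B_c(g-s)}\,\Phi(g,s)\,ds}
\]
is the average for a probability law of $(g,s)$ that depends on neither $N$
nor $y$. By the definition of $a$, (\ref{A1}) becomes
\begin{equation}
MT(y)=e^{-B_c(y+a)}\av{e^{-(y+s-g)^2/N}}_* .
\end{equation}
The last factor is at most $1$. By Jensen's inequality it is at least
\[
\exp\left(-\frac{\av{(y+s-g)^2}_*}{N}\right)\ge
\exp\left(-\frac{2y^2+2\av{(s-g)^2}_*}{N}\right).
\]
Finally,
\[
\av{(s-g)^2}_*\le2\av{s^2}_*+2\av{g^2}_*
=\frac4{B_c^2}+\frac{2\,\Gamma''(1-\mu)}{B^2\,\Gamma(1-\mu)},
\]
which is bounded by a constant $K$ for $B_0\le B\le\infty$. Taking logarithms
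gives (\ref{key}).

\end{document}
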